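\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb, enumerate, a4, booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\co}{{\rm co\,}}
\newcommand{\cb}[1]{\left\{ #1 \right\}}
\newcommand{\pend}{\hfill $\square$ \medskip}

\title{A converse minimax theorem for zero-sum games with multi-dimensional payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
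In a zero-sum game with payoffs in $\R^K$, each player can guarantee a whole system of convex sets. We determine how the two systems are related when preferences are given by closed convex cones and payoffs lie in a compact convex set $X$. Two closed, convex, upward closed systems generated by subsets of $X$ can be approximated arbitrarily well by a matrix game with entries in $X$ if, and only if, they satisfy weak duality and a minimax inequality for two independent random weights. The same conditions characterize exact realization by possibly infinite games with suitable saddle points. For the componentwise order, equality of the weighted sum values suffices for approximation if the cube containing the payoffs may be doubled, and the factor $2$ is sharp for $K \geq 2$. For this order and unrestricted entries, systems generated by finitely many polyhedra are realized exactly by a matrix game under the same equality. An example with $K=3$ shows that approximation cannot be avoided for matrix games in general.
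\end{abstract}

\section{Introduction}

This paper asks how the worst case problems of the two players of a zero-sum game are tied to each other if the payoffs are vectors. For real payoffs, von Neumann \cite{vN} gave a full answer. The least loss which player I can secure equals the greatest gain which player II can secure, and there is no further relation since every number is the value of some game. For vector payoffs, both halves of this statement become problems.

Shapley \cite{Shapley} defined equilibria for games with vector payoffs by means of weighted sums. Blackwell \cite{Blackwell} described the convex sets which can be enforced in repeated play, and these depend only on the values of the weighted sum games. Nieuwenhuis \cite{Nieuwenhuis}, Corley \cite{Corley} and Tanaka \cite{Tanaka} compared sets of vector minimax and maximin points.

A worst case theory for a single play is due to Hamel and L\"ohne \cite{HL}; see Hamel \cite{Hamel} for an extension to general preorders. A mixed strategy $p$ confines the expected loss of player I to a convex set $V_I(p)$, and $p$ is optimal if this set cannot be made smaller. Player II proceeds likewise with sets $V_{II}(q)$. Thus the two numbers of the scalar theory are replaced by two systems $\A$ and $\B$ of convex sets, the guarantees of the players. It is observed in \cite[Section 2]{HL} that the two problems have no common value and are not dual in the way their scalar counterparts are. Weak duality relations are given in \cite[Section 3.4]{HL}.

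What, then, do the guarantees of one player imply about those of the other?

Two relations are at hand for the componentwise order. Each $A \in \A$ meets each $B \in \B$. Moreover, with $\sigma^+_A(\alpha) = \sup_{z \in A} \alpha^T z$ and $\sigma^-_B(\alpha) = \inf_{z \in B} \alpha^T z$, von Neumann's theorem yields
\begin{equation}
\label{S}\tag{S}
\forall \alpha \in \R^K_+ \colon \quad \min_{A \in \A} \sigma^+_A(\alpha) = \max_{B \in \B} \sigma^-_B(\alpha).
\end{equation}
If the payoffs come from a given compact convex set $X$, such as a set of affordable portfolios or of lotteries, this is not all. One has
\begin{equation}
\label{M}\tag{M}
\min_{A \in \A} \E\, \sigma^+_A(\alpha) - \max_{B \in \B} \E\, \sigma^-_B(\beta) \; \leq \; \E\, \sigma^+_X(\alpha - \beta)
\end{equation}
whenever $\alpha$ and $\beta$ are independent random weights with finitely many values.

Our main result, Theorem \ref{ThmMain}, is the converse. Any two guarantee systems over $X$ (Definition \ref{DefSystem}) whose members meet in $X$ and which satisfy \eqref{M} are, up to an arbitrarily small error, those of one matrix game with entries in $X$. Hence the list of relations is complete: every property of the pair $(\A,\B)$ which holds for all these games and is preserved under limits follows from weak duality and \eqref{M}. The players may have two different ordering cones, as proposed in \cite[Section 6]{HL}.

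The following further results concern the componentwise order. Condition \eqref{S} alone permits approximate realization after the cube containing the payoffs has been doubled, and no smaller factor works for $K \geq 2$. Already for $K=2$ and a suitable parallelogram $X$, the instances of \eqref{M} with $r$ values do not imply those with $r+1$ values, whatever $r$ is. If the systems are generated by finitely many polyhedra and the entries are unrestricted, then \eqref{S} characterizes exact realization by a matrix game. This determines which polyhedra can occur together as the four value and security sets of \cite{HL}. For general systems and $K=3$, exact realization by a matrix game can fail, and we do not characterize when it is possible.

The closest earlier results belong to two other areas. For pure strategies, the systems of sets which players can enforce are described by the representation theorems for effectivity functions, see Moulin, Peleg \cite{MP} and Pauly \cite{Pauly}. We borrow their device of letting a player announce a set. Mixed strategies cause an additional difficulty, because no mixture may secure more than was prescribed.

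The other area is the value of information in zero-sum games. Extending P\k{e}ski \cite{Peski}, Gensbittel, P\k{e}ski and Renault \cite{GPR} computed the largest difference between the values of two given information structures over all games with payoffs in $[-1,1]$. If $X = [-1,1]^K$ and the weights are probability vectors, the necessity of \eqref{M} is a case of their estimate. Lemma \ref{LemBlock} below is a separation argument of the same kind as theirs. De Meyer, Lehrer and Rosenberg \cite{DLR} described value functions for information structures in which each player learns about his or her own type, and Ashkenazi-Golan, Solan and Zseleva \cite{ASZ} characterized the values of matrix games depending polynomially on one parameter. Here, a single game has to reproduce both guarantee systems, and thus the values for all random weights at once. We are not aware of an earlier result of this type.

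Section \ref{SecDuality} contains the main theorem, and Section \ref{SecRel} compares it with weaker conditions. Exact realization by matrix games is the subject of Section \ref{SecExact}. The few facts on support functions which are needed are collected in the appendix.

\section{A new duality theorem}
\label{SecDuality}

Let $C_I, C_{II} \subseteq \R^K$ be closed convex cones and $C^+ = \{\alpha \mid \forall z \in C \colon \alpha^T z \geq 0\}$ the dual of a cone $C$. The elements of $C_I^+$ and $C_{II}^+$ are called weights. The setting of \cite{HL} is the {\em componentwise case} $C_I = C_{II} = \R^K_+$. Throughout, $X \subseteq \R^K$ is nonempty, compact and convex, $|\cdot|$ is the Euclidean norm, $\Ball$ its closed unit ball and $\Delta = \{\alpha \in \R^K_+ \mid \sum_k \alpha_k = 1\}$.

A matrix game $G = (g_{ij})$ has finitely many rows and columns and entries in $\R^K$, which player I (rows) pays to player II (columns). The sets of mixed strategies are $P$ and $Q$, the expected payoff is $v(p,q) = \sum_{i,j} p_i g_{ij} q_j$, and pure strategies are identified with point masses. Following \cite{HL}, set
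\[
V_I(p) = \cb{v(p,q) \mid q \in Q} - C_I, \qquad V_{II}(q) = \cb{v(p,q) \mid p \in P} + C_{II}.
\]
A strategy $p$ is {\em minimal} if there is no $p'$ with $V_I(p') \subsetneq V_I(p)$. Player II orders sets by $\supseteq$, so $q$ is {\em maximal} if there is no $q'$ with $V_{II}(q') \subsetneq V_{II}(q)$.

Let $\K_I$ and $\K_{II}$ consist of the sets $D - C_I$ and $D + C_{II}$, respectively, where $D$ is nonempty, compact and convex. If $D \subseteq X$ is required, we write $\K_I(X)$ and $\K_{II}(X)$. These families carry the Hausdorff distance. The guarantees of the players are
\[
\A(G) = \cb{A \in \K_I \mid \exists p \colon V_I(p) \subseteq A}, \qquad
\B(G) = \cb{B \in \K_{II} \mid \exists q \colon V_{II}(q) \subseteq B}.
\]
The minimal members of $\A(G)$ are the sets $V_I(p)$ with minimal $p$. In the componentwise case, every member contains such a set by \cite[Theorem 2.8]{HL}. Thus $\A(G)$ carries exactly the same information as the optimal worst case estimates of player I, and likewise for $\B(G)$.

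\begin{definition}
\label{DefSystem}
A nonempty closed family $\A \subseteq \K_I$ is called a {\em guarantee system over $X$} for player I if
\begin{enumerate}[(a)]
\item $A \in \A$ and $A \subseteq A' \in \K_I$ imply $A' \in \A$,
\item $A, A' \in \A$ and $0 < \lambda < 1$ imply $\lambda A + (1-\lambda) A' \in \A$,
\item each member of $\A$ contains a member of $\A_X := \A \cap \K_I(X)$.
\end{enumerate}
Two systems $\A, \A'$ are {\em $\varepsilon$-close} if $A + \varepsilon\Ball \in \A'$ for all $A \in \A$ and vice versa. The notions for player II are defined with $\K_{II}$ in place of $\K_I$.

A pair $(\A,\B)$ is {\em approximately realizable in $Y \subseteq \R^K$} if, for every $\varepsilon > 0$, there is a matrix game $G$ with entries in $Y$ such that $\A(G)$ is $\varepsilon$-close to $\A$ and $\B(G)$ is $\varepsilon$-close to $\B$.
\end{definition}

If $G$ has entries in $X$, then $\A(G)$ is a guarantee system over $X$. Indeed, $P$ is compact, $V_I$ is continuous, and $V_I(\lambda p + (1-\lambda)p') \subseteq \lambda V_I(p) + (1-\lambda) V_I(p')$. The same holds for $\B(G)$.

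Guarantee systems have a dual description. For finite lists $a = (a_s)$ in $C_I^+$ and $b = (b_t)$ in $C_{II}^+$, define
\[
U(a) = \min_{A \in \A} \sum_s \sigma^+_A(a_s), \qquad L(b) = \max_{B \in \B} \sum_t \sigma^-_B(b_t).
\]
The extrema are attained in the compact families $\A_X$ and $\B_X$.

\begin{lemma}
\label{LemDual}
Let $\A$ be a guarantee system over $X$. A set $A \in \K_I$ belongs to $\A$ if, and only if, $\sum_s \sigma^+_A(a_s) \geq U(a)$ for all lists $a$. The analogous statement holds for player II.
\end{lemma}

{\sc Proof.} Necessity is clear. For sufficiency, take $\alpha_1, \ldots, \alpha_r \in C_I^+$. The vectors $(\sigma^+_{A'}(\alpha_s))_s$ with $A' \in \A_X$ form a compact convex subset of $\R^r$. If none of them were componentwise at most $(\sigma^+_A(\alpha_s))_s$, separation would give $\lambda \in \R^r_+$ with
\[
\sum_s \lambda_s \sigma^+_A(\alpha_s) < U(\lambda_1\alpha_1, \ldots, \lambda_r\alpha_r),
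\]
contrary to the assumption. Hence the closed sets $\{A' \in \A_X \mid \sigma^+_{A'}(\alpha) \leq \sigma^+_A(\alpha)\}$, $\alpha \in C_I^+$, have the finite intersection property. A common element $A'$ satisfies $A' \subseteq A$, so $A \in \A$. \pend

If $\A = \A(G)$, then $U(a)$ is the value of a scalar game $\Gamma_I(a)$: player I chooses $p$, player II chooses one strategy $q_s$ for each $s$, and I pays $\sum_s a_s^T v(p,q_s)$. For $a_s = \mu_s\alpha_s$ with probabilities $\mu_s$, this means that a weight is drawn at random and disclosed only to player II. Similarly, $L(b)$ is the value of the game $\Gamma_{II}(b)$ with payoff $\sum_t b_t^T v(p_t,q)$.

A single positive weight does not produce all minimal strategies, see \cite[Example 3.5]{HL}. Random weights do. The next statement is in the spirit of Arrow, Barankin and Blackwell \cite{ABB}, and no closure is needed.

\begin{proposition}
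For a matrix game in the componentwise case, $\bar p$ is minimal if, and only if, it minimizes $p \mapsto \int \sigma^+_{V_I(p)}\, d\mu$ for some Borel probability measure $\mu$ with support $\Delta$.
\end{proposition}

{\sc Proof.} If $V_I(p) \subsetneq V_I(\bar p)$, the continuous support functions are ordered and differ on a nonempty open subset of $\Delta$. This proves sufficiency.

Let $\bar p$ be minimal, and let $F \subseteq \Delta$ be finite and contain the normalized facet normals of $V_I(\bar p)$. Consider the multiple objective linear program of minimizing $y \in \R^F$ subject to $p \in P$ and $y_\alpha \geq \alpha^T v(p,j)$ for all $\alpha \in F$ and all $j$. Put $\bar y_\alpha = \sigma^+_{V_I(\bar p)}(\alpha)$. If $(p,y)$ is feasible and $y \leq \bar y$, then $V_I(p) \subseteq V_I(\bar p)$. These sets are then equal, so $y = \bar y$. Thus $(\bar p, \bar y)$ is efficient. Every efficient point of such a program minimizes a combination of the objectives with strictly positive coefficients (Isermann \cite{Isermann}). Hence $\bar p$ is a minimizer for a probability measure $\mu_F$ with support $F$. Choose such sets $F_1, F_2, \ldots$ with dense union and take $\mu = \sum_\ell 2^{-\ell}\mu_{F_\ell}$. \pend

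To obtain an exact statement as well, we admit games with arbitrary sets of rows and columns and entries in $X$. Mixed strategies then have finite support, the sets of expected payoffs in the definitions of $V_I$ and $V_{II}$ are replaced by their closures, and $\A(G)$, $\B(G)$ are defined as before. Such a game is called {\em determined} if all the games $\Gamma_I(a)$ and $\Gamma_{II}(b)$ have saddle points. Matrix games are determined by von Neumann's theorem.

\begin{theorem}
\label{ThmMain}
Let $\A$ and $\B$ be guarantee systems over $X$ for players I and II. The following statements are equivalent:
\begin{enumerate}[(i)]
\item $(\A,\B)$ is approximately realizable in $X$.
\item There is a determined, possibly infinite game $G$ with entries in $X$ such that $\A(G) = \A$ and $\B(G) = \B$.
\item The weak duality relation
\begin{equation}
\label{WD}\tag{W}
\forall A \in \A, \; \forall B \in \B \colon \quad A \cap B \cap X \neq \emptyset
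\end{equation}
holds, and \eqref{M} holds for all independent random vectors $\alpha$ in $C_I^+$ and $\beta$ in $C_{II}^+$ with finitely many values.
\end{enumerate}
\end{theorem}

The game will be assembled from blocks which are supplied by the following lemma. Note that it gives an inequality for every single row and column, whereas \eqref{M} concerns averages.

\begin{lemma}
\label{LemBlock}
Assume \eqref{M} as in (iii). For any two lists $a, b$, there are points $z_{ts} = z^{ab}_{ts} \in X$ with
\[
\forall t \colon \; \sum_s a_s^T z_{ts} \geq U(a) \qquad \text{and} \qquad \forall s \colon \; \sum_t b_t^T z_{ts} \leq L(b).
\]
\end{lemma}

{\sc Proof.} As the $z_{ts}$ range over $X$, the vectors with components $\sum_s a_s^T z_{ts} - U(a)$ and $L(b) - \sum_t b_t^T z_{ts}$ form a compact convex set. Suppose that it misses the nonnegative orthant. By separation, there are $x_t, y_s \geq 0$ such that, with $\xi = \sum_t x_t$ and $\eta = \sum_s y_s$,
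\begin{equation}
\label{EqSep}
\sum_{t,s} \sigma^+_X(x_t a_s - y_s b_t) < \xi\, U(a) - \eta\, L(b).
\end{equation}
By continuity, we may assume that all $x_t$ and $y_s$ are positive. Let $\alpha = a_s/y_s$ with probability $y_s/\eta$ and, independently, $\beta = b_t/x_t$ with probability $x_t/\xi$. By homogeneity,
\[
\min_{A \in \A} \E\,\sigma^+_A(\alpha) = \frac{U(a)}{\eta}, \qquad \max_{B \in \B} \E\,\sigma^-_B(\beta) = \frac{L(b)}{\xi},
\]
and the left hand side of \eqref{EqSep} equals $\xi\eta\, \E\,\sigma^+_X(\alpha-\beta)$. Dividing \eqref{EqSep} by $\xi\eta$ contradicts \eqref{M}. \pend

{\sc Proof of Theorem \ref{ThmMain}.} (ii) $\Rightarrow$ (iii). If $V_I(p) \subseteq A$ and $V_{II}(q) \subseteq B$, then $v(p,q) \in A \cap B \cap X$. Let $\alpha$ take the values $\alpha_s$ with probabilities $\mu_s$, and $\beta$ the values $\beta_t$ with probabilities $\nu_t$. With $a_s = \mu_s\alpha_s$ and $b_t = \nu_t\beta_t$, the left hand side of \eqref{M} is $U(a) - L(b)$. Saddle points of $\Gamma_I(a)$ and $\Gamma_{II}(b)$ provide strategies $q_s$ and $p_t$ with
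\[
\forall p \colon \; \sum_s \mu_s \alpha_s^T v(p,q_s) \geq U(a), \qquad \forall q \colon \; \sum_t \nu_t \beta_t^T v(p_t,q) \leq L(b).
\]
Inserting $p = \sum_t \nu_t p_t$ and $q = \sum_s \mu_s q_s$ gives
\[
U(a) - L(b) \leq \sum_{s,t} \mu_s\nu_t (\alpha_s - \beta_t)^T v(p_t,q_s) \leq \E\,\sigma^+_X(\alpha-\beta).
\]

(i) $\Rightarrow$ (iii). By the previous step, the approximating games satisfy \eqref{WD} and \eqref{M}. Passing to $\varepsilon$-close systems changes the left hand side of \eqref{M} by at most $\varepsilon(\E|\alpha| + \E|\beta|)$, so \eqref{M} holds in the limit. For $A \in \A$ and $B \in \B$, the compact sets $(A + \varepsilon\Ball) \cap (B + \varepsilon\Ball) \cap X$ are nonempty. So is their intersection over $\varepsilon > 0$, which is $A \cap B \cap X$.

(iii) $\Rightarrow$ (ii). The rows of $G$ are the sets $A \in \A_X$ and the pairs $(b,t)$ of a list in $C_{II}^+$ and one of its indices. The columns are the sets $B \in \B_X$ and the pairs $(a,s)$ of a list in $C_I^+$ and one of its indices. The entries are chosen as follows.
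\begin{center}
\begin{tabular}{lll}
\toprule
 & column $B$ & column $(a,s)$ \\
\midrule
row $A$ & a point of $A \cap B \cap X$ & a maximizer of $a_s^T z$ on $A \cap X$ \\
row $(b,t)$ & a minimizer of $b_t^T z$ on $B \cap X$ & $z^{ab}_{ts}$ from Lemma \ref{LemBlock} \\
\bottomrule
\end{tabular}
\end{center}
All entries of row $A$ lie in $A$. Hence $\A_X \subseteq \A(G)$, and therefore $\A \subseteq \A(G)$. Next, for every list $a$ and every row $i$,
\begin{equation}
\label{EqRow}
\sum_s a_s^T g_{i,(a,s)} \geq U(a).
\end{equation}
For $i = A$, the sum equals $\sum_s \sigma^+_A(a_s)$ because $A \in \K_I(X)$. For $i = (b,t)$, the inequality is part of Lemma \ref{LemBlock}. Since \eqref{EqRow} is linear in the row, it extends to all mixed strategies $p$. Thus
\begin{equation}
\label{EqMixed}
\sum_s \sigma^+_{V_I(p)}(a_s) \geq U(a),
\end{equation}
and Lemma \ref{LemDual} gives $V_I(p) \in \A$. This proves $\A(G) = \A$. A row $A$ which attains $U(a)$ and the columns $q_s = (a,s)$ form a saddle point of $\Gamma_I(a)$. The arguments for player II are symmetric.

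(iii) $\Rightarrow$ (i). We select a finite submatrix of the game above. Let $\delta > 0$ and $R = \max_{z \in X}|z|$. Choose a finite $\delta$-net of $\A_X$, a $\delta$-net $\alpha_1, \ldots, \alpha_r$ of $C_I^+ \cap \Ball$, and a finite $\delta$-net $\Lambda$ of the probability vectors in $\R^r$ for the $\ell_1$-norm. Keep the rows $A$ from the first net and the columns $(a,s)$ with $a = (\lambda_1\alpha_1, \ldots, \lambda_r\alpha_r)$, $\lambda \in \Lambda$. Select columns $B$ and rows $(b,t)$ in the same way, and call the resulting matrix game $G_\delta$.

For $A \in \A$, the set $A + \delta\Ball$ contains a member of the first net, so it belongs to $\A(G_\delta)$. Conversely, \eqref{EqRow} and hence \eqref{EqMixed} hold in $G_\delta$ for the lists which were kept. Let $a'$ be any list with $\sum_s |a'_s| = 1$, without loss of generality with nonzero terms. Replace each $a'_s/|a'_s|$ by a nearest $\alpha_\ell$, collect the coefficients $|a'_s|$, and round the resulting probability vector to $\Lambda$. This gives a kept list $a$ with
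\[
\forall A \in \K_I(X) \colon \quad \Big| \sum_s \sigma^+_A(a'_s) - \sum_s \sigma^+_A(a_s) \Big| \leq 2R\delta.
\]
Consequently, every strategy $p$ in $G_\delta$ satisfies
\[
\sum_s \sigma^+_{V_I(p)}(a'_s) \geq U(a) - 2R\delta \geq U(a') - 4R\delta.
\]
By homogeneity and Lemma \ref{LemDual}, $V_I(p) + 4R\delta\Ball \in \A$. Thus $\A(G_\delta)$ and $\A$ are $\varepsilon$-close for $\varepsilon = \max\{1,4R\}\delta$. The same holds for player II. \pend

\begin{remark}
In (ii), the sets $V_I(p)$ with minimal $p$ are exactly the minimal members of $\A$. In (i), in the componentwise case, every minimal member $A$ of $\A$ is a limit of such sets. Indeed, the approximating games have minimal strategies $p_\varepsilon$ with $V_I(p_\varepsilon) \subseteq A + \varepsilon\Ball$. As $\varepsilon \to 0$, every accumulation point of these sets in the compact family $\K_I(X)$ belongs to $\A$ and is contained in $A$, so it equals $A$.
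\end{remark}

\section{Relationships to other minimax conditions}
\label{SecRel}

\subsection{Weighted sums}

Condition \eqref{S} says that the two systems assign the same value to each weighted sum of the criteria. The following example shows that this is weaker than \eqref{M}, even if both systems come from small matrix games.

\begin{example}
\label{ExFactor}
Consider the componentwise case with $K=2$. For $0 < \theta < 1$, let $x = (-\theta, 1)^T$, $y = (1, -\theta)^T$ and
\[
G = \begin{pmatrix} 0 & x & 0 \\ 0 & x & -x \\ 0 & -y & y \\ 0 & 0 & y \end{pmatrix}.
\]
Every weighted sum game has value $0$. The first column shows that the value is at least $0$. If $\alpha^T x \leq 0$, player I uses the first row, and if $\alpha^T y \leq 0$, the last one. Otherwise, a mixture of the two middle rows makes all weighted payoffs vanish.

Let $G'$ have the entries $g'_{ji} = -g_{ij}$. Then $\B(G') = \{-A \mid A \in \A(G)\}$, so the pair $(\A(G), \B(G'))$ satisfies \eqref{S}. Both games have entries in $[-1,1]^2$.

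Let $\alpha, \beta$ be independent and uniformly distributed on $w = (\theta,1)^T$ and $w' = (1,\theta)^T$. Every row of $G$ satisfies $w^T g_{i2} + w'^T g_{i3} = 1 - \theta^2$. Hence the left hand side of \eqref{M} is at least $1-\theta^2$. For $X = [-\lambda,\lambda]^2$, the right hand side is $\lambda(1-\theta)$. Since \eqref{M} passes to limits, approximate realization in this square requires $\lambda \geq 1+\theta$.
\end{example}

The loss seen in this example is the largest possible.

\begin{theorem}
\label{ThmFactor}
In the componentwise case, let $\A, \B$ be guarantee systems over $[-1,1]^K$. The following statements are equivalent:
\begin{enumerate}[(i)]
\item $(\A,\B)$ is approximately realizable in $\R^K$.
\item $(\A,\B)$ is approximately realizable in $[-2,2]^K$.
\item Condition \eqref{S} holds.
\end{enumerate}
For $K \geq 2$, the number $2$ in (ii) cannot be replaced by a smaller one.
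\end{theorem}

{\sc Proof.} Clearly, (ii) implies (i). Condition \eqref{S} holds for matrix games and passes to limits, so (i) implies (iii).

Assume \eqref{S}, and let $u(\alpha)$ be the common value. Take $D - \R^K_+ \in \A$ and $D' + \R^K_+ \in \B$ with $D, D' \subseteq [-1,1]^K$. By \eqref{S} and fact (A4) of the appendix, these sets meet. So $d' \leq d$ for some $d \in D$, $d' \in D'$, and $d$ lies in both sets. This gives \eqref{WD}.

Let $\tau, \tau'$ be independent, bounded real random variables with distribution functions $F, F'$. Then
\begin{equation}
\label{EqGini}
\E|\tau - \tau'| = \int_\R (F + F' - 2FF').
\end{equation}
If $c$ is a median of the distribution $(F+F')/2$, then
\[
\E|\tau - c| + \E|\tau' - c| = \int_\R \min\cb{F+F', \, 2-F-F'} \leq 2\,\E|\tau-\tau'|.
\]
The inequality holds for the integrands. If $F+F' \leq 1$, it follows from $4FF' \leq (F+F')^2 \leq F+F'$. In the other case, replace $F, F'$ by $1-F, 1-F'$.

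Applied to each coordinate of two independent random weights $\alpha, \beta$, this yields $\gamma \in \R^K_+$ with
\[
\E\|\alpha-\gamma\|_1 + \E\|\beta-\gamma\|_1 \leq 2\,\E\|\alpha-\beta\|_1.
\]
Choose $A \in \A$ and $B \in \B$, both generated by subsets of $[-1,1]^K$, with $\sigma^+_A(\gamma) = u(\gamma) = \sigma^-_B(\gamma)$. By (A2),
\[
\sigma^+_A(\alpha) \leq u(\gamma) + \|\alpha-\gamma\|_1, \qquad \sigma^-_B(\beta) \geq u(\gamma) - \|\beta-\gamma\|_1.
\]
Taking expectations gives \eqref{M} for $X = [-2,2]^K$, and (ii) follows from Theorem \ref{ThmMain}. The last claim follows from Example \ref{ExFactor} with $\theta$ close to $1$, after appending zero coordinates. \pend

In particular, take any two matrix games with the same weighted sum values. The guarantees of player I in the first and those of player II in the second can be approximated in one game.

\subsection{Random weights with few values}

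One might hope that, for fixed $K$, it suffices to check \eqref{M} for weights with a bounded number of values. In fact, each additional value can impose a new restriction.

\begin{theorem}
\label{ThmLevels}
Consider the componentwise case with $K=2$ and
\[
X = \cb{(c, c+m)^T \mid |c| \leq 3, \; |m| \leq 1}.
\]
For each $r \geq 1$, there are guarantee systems $\A, \B$ over $X$ which satisfy \eqref{WD}, satisfy \eqref{M} whenever $\alpha$ and $\beta$ have at most $r$ values each, and violate \eqref{M} for some $\alpha$ and $\beta$ with $r+1$ values each.
\end{theorem}

{\sc Proof.} One has $\sigma^+_X(\gamma) = 3|\gamma_1+\gamma_2| + |\gamma_2|$. For a finitely supported probability measure $\mu$ on $[0,1]$ with distribution function $F_\mu$, put
\[
\Phi(\mu) = \int_0^1 F_\mu(1-F_\mu), \qquad f_\mu(t) = \int |t-s|\, d\mu(s) - \Phi(\mu).
\]
The function $f_\mu$ is known in statistics as the continuous ranked probability score, see Gneiting, Raftery \cite{GR}. By \eqref{EqGini},
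\begin{equation}
\label{EqEnergy}
\iint |t-s|\, d\mu(s)\, d\nu(t) = \Phi(\mu) + \Phi(\nu) + \int_0^1 (F_\mu - F_\nu)^2.
\end{equation}
Taking a point mass for $\nu$ shows $f_\mu \geq 0$ on $[0,1]$. There, $f_\mu$ is also convex, piecewise affine and at most $1$, with slopes in $[-1,1]$. Its affine pieces $c + mt$ therefore satisfy $|m| \leq 1$ and $|c| \leq 2$. Hence $f_\mu(t) = \sigma^+_{A_\mu}((1-t,t)^T)$ for a set $A_\mu \in \K_I(X)$ with $0 \in A_\mu$.

Let $\A$ be generated, in the sense of (A3), by the sets $A_\mu$ where $\mu$ has at most $r$ atoms, and let $\B = \{-A \mid A \in \A\}$. All members contain $0$, so \eqref{WD} holds. By \eqref{EqEnergy},
\begin{equation}
\label{EqLevel}
\min_{A \in \A} \int \sigma^+_A((1-t,t)^T)\, d\nu(t) = \Phi(\nu) + \min_{\mu} \int_0^1 (F_\mu - F_\nu)^2,
\end{equation}
where $\mu$ ranges over the weakly compact set of measures with at most $r$ atoms. The last term is zero exactly if $\nu$ has at most $r$ atoms.

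Let $\nu$ have $r+1$ atoms, and let $\alpha, \beta$ be independent copies of $(1-\tau,\tau)^T$, where $\tau$ has distribution $\nu$. The left hand side of \eqref{M} exceeds $2\Phi(\nu)$ by \eqref{EqLevel}, and the right hand side equals $2\Phi(\nu)$ by \eqref{EqEnergy}. So \eqref{M} fails.

Now let $\alpha = \rho\,(1-\tau,\tau)^T$ and $\beta = \rho'(1-\tau',\tau')^T$ be independent with at most $r$ values each, where $\rho,\rho' \geq 0$ and $\tau,\tau' \in [0,1]$ (put $\tau = 0$ if $\rho = 0$, and likewise for $\tau'$). By symmetry, assume $\E\rho \leq \E\rho'$. The case $\E\rho' = 0$ is trivial, so let $\E\rho' > 0$. Let $\mu$ be the distribution of $\tau$ under the density $\rho/\E\rho$, or any point mass if $\E\rho = 0$. Define $\nu$ from $\tau'$ and $\rho'$ in the same way. With $\delta = \E|\rho-\rho'|$, Jensen's inequality gives
\[
\E\rho' - \E\rho \leq \E|\rho - \E\rho'| \leq \delta.
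\]
By \eqref{EqLevel}, the left hand side of \eqref{M} is
\begin{align*}
\Phi(\mu)\,\E\rho + \Phi(\nu)\,\E\rho'
& \leq (\Phi(\mu) + \Phi(\nu))\,\E\rho + \delta \\
& \leq \E\big[\rho\rho'|\tau-\tau'|\big]/\E\rho' + \delta \\
& \leq \E\big[\rho'|\tau-\tau'|\big] + 2\delta \\
& \leq \E|\rho\tau - \rho'\tau'| + 3\delta \; = \; \E\,\sigma^+_X(\alpha-\beta).
\end{align*}
The first step uses $\Phi \leq 1$ and the second \eqref{EqEnergy}. The third uses $\rho \leq \E\rho' + |\rho - \E\rho'|$ and independence, and the fourth is the triangle inequality. \pend

\subsection{Effectivity functions and more than two players}

In the theory of effectivity functions, a pair of pure strategies leads to one of finitely many outcomes. Theorem \ref{ThmMain} covers the mixed extensions of such games.

\begin{remark}
If $X = \co F$ for a finite set $F$, approximate realizability in $X$ and in $F$ are equivalent. This follows from a jointly controlled lottery (Aumann, Maschler \cite{AM}). After a small perturbation, each entry is an average of $N$ elements of $F$, repetitions allowed, with a common $N$. Let each player additionally choose a residue modulo $N$, and let the sum select one of these elements. Either player can make the sum uniform, so the guarantee systems do not change. With the unit vectors as $F$ and $C_I = C_{II} = \{0\}$, one obtains a description, up to closure, of the convex sets of lotteries which two players can enforce.
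\end{remark}

Bade \cite{Bade} studied incomplete preferences for any number of players. Consider $N$ players with closed convex cones $C_1, \ldots, C_N$, each treated like player I. A set $D - C_i$, with $D$ compact and convex, is a guarantee of player $i$ if some mixed strategy of $i$ keeps the expected payoff in this set whatever the others do. For $N \geq 3$, no counterpart of \eqref{M} is needed. The reason is that the opponents of a player can overrule him or her unanimously, as in Maskin's mechanism \cite{Maskin}.

\begin{proposition}
Let $N \geq 3$. Guarantee systems $\A_1, \ldots, \A_N$ over $X$ can be approximated arbitrarily well by those of a finite $N$-player game with payoffs in $X$ if, and only if, $A_1 \cap \ldots \cap A_N \cap X \neq \emptyset$ for all $A_i \in \A_i$.
\end{proposition}

{\sc Proof.} Necessity follows as for \eqref{WD}. For sufficiency, let player $i$ announce either a set $A_i$ from a finite $\delta$-net of $(\A_i)_X$, or a pair $(\ell,\alpha)$ with $\ell \neq i$ and $\alpha$ from a finite $\delta$-net of $C_\ell^+ \cap \Ball$. In the second case, put $A_i = X - C_i \in \A_i$. If all players other than $\ell$ announce the same pair $(\ell,\alpha)$, the payoff maximizes $\alpha^T z$ on $A_\ell \cap X$. Since $N \geq 3$, this happens for at most one $\ell$. Otherwise, the payoff is a point of $A_1 \cap \ldots \cap A_N \cap X$.

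A player who announces a set guarantees it. Conversely, fix a mixed strategy of player $\ell$. Let $\bar A \in (\A_\ell)_X$ be the corresponding Minkowski average of the sets $A_\ell$, and let $D \subseteq X$ be the convex hull of the possible expected payoffs. Then $\sigma^+_D(\alpha) \geq \sigma^+_{\bar A}(\alpha)$ for all $\alpha$ in the net. With $R = \max_{z \in X}|z|$, it follows that $D - C_\ell + 2R\delta\Ball$ contains $\bar A$ and so belongs to $\A_\ell$. \pend

\section{How to realize guarantees exactly by a matrix game}
\label{SecExact}

This section deals with the componentwise case, and no bound is imposed on the entries. A member of $\K_I$ or $\K_{II}$ is called polyhedral if it is generated by a polytope $D$.

\begin{theorem}
\label{ThmExact}
Let $A_1, \ldots, A_m \in \K_I$ and $B_1, \ldots, B_n \in \K_{II}$ be polyhedral. Let $\A \subseteq \K_I$ and $\B \subseteq \K_{II}$ consist of the sets which contain a convex combination of the $A_i$ and of the $B_j$, respectively. There is a matrix game $G$ with $\A(G) = \A$ and $\B(G) = \B$ if, and only if,
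\[
\forall \alpha \in \R^K_+ \colon \quad \min_i \sigma^+_{A_i}(\alpha) = \max_j \sigma^-_{B_j}(\alpha).
\]
\end{theorem}

{\sc Proof.} The condition is \eqref{S}, so it is necessary. Assume it, and let $u(\alpha)$ be the common value. Let $F$ be the set of all vertices of the $A_i$ and $B_j$. The hyperplanes $\alpha^T(z-z') = 0$, for distinct $z, z' \in F$, cut $\R^K_+$ into finitely many closed, full-dimensional polyhedral cones, called cells. On each cell $c$, the functions $\alpha \mapsto \alpha^T z$, $z \in F$, are totally ordered. Hence there are points $d_{ic} \in A_i$, $e_{jc} \in B_j$ and indices $i(c), j(c)$ such that, for $\alpha \in c$,
\[
\sigma^+_{A_i}(\alpha) = \alpha^T d_{ic}, \qquad \sigma^-_{B_j}(\alpha) = \alpha^T e_{jc}, \qquad \sigma^+_{A_{i(c)}}(\alpha) = u(\alpha) = \sigma^-_{B_{j(c)}}(\alpha).
\]
For two cells $c, c'$, put $d = d_{i(c'),c}$ and $e = e_{j(c),c'}$. On $c \cap c'$, one has $\alpha^T d = u(\alpha) = \alpha^T e$. Thus $e - d$ belongs to $(c \cap c')^+$, which equals $c^+ + (c')^+$ since the cones are polyhedral. So there is a point
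\[
z_{c'c} \in (d + c^+) \cap (e - (c')^+).
\]
The rows of $G$ are the indices $i$ and the cells $c'$, and the columns are the indices $j$ and the cells $c$. Choose
\[
g_{ij} \in A_i \cap B_j, \qquad g_{ic} = d_{ic}, \qquad g_{c'j} = e_{jc'}, \qquad g_{c'c} = z_{c'c},
\]
where the first choice is possible by (A4).

All entries of row $i$ lie in $A_i$. A mixture $\lambda$ of these rows therefore guarantees $\sum_i \lambda_i A_i$, which shows $\A \subseteq \A(G)$. Conversely, let $p$ be any mixed strategy, and obtain $\lambda$ by moving the mass of each row $c'$ to $i(c')$. For $\alpha \in c$, one has $\alpha^T g_{ic} = \sigma^+_{A_i}(\alpha)$ and $\alpha^T g_{c'c} \geq \sigma^+_{A_{i(c')}}(\alpha)$. Hence
\[
\sigma^+_{V_I(p)}(\alpha) \geq \alpha^T v(p,c) \geq \sum_i \lambda_i \sigma^+_{A_i}(\alpha).
\]
As the cells cover $\R^K_+$, this gives $V_I(p) \supseteq \sum_i \lambda_i A_i$, so $\A(G) \subseteq \A$. The proof of $\B(G) = \B$ is symmetric. \pend

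Four sets are attached to a matrix game in \cite{HL}. These are the optimal values
\[
\V_I = \bigcap_{p \in P} V_I(p), \qquad \V_{II} = \bigcap_{q \in Q} V_{II}(q)
\]
of the two set optimization problems and the sets
\[
\W_I = \cb{z \mid z - \R^K_+ \in \A(G)}, \qquad \W_{II} = \cb{z \mid z + \R^K_+ \in \B(G)}
\]
of security levels in the sense of Ghose and Prasad \cite{GP}. The inclusions $\W_{II} \subseteq \V_I$ and $\W_I \subseteq \V_{II}$ are shown in \cite[Section 3.4]{HL}. For polyhedral sets, all remaining relations can now be listed.

\begin{theorem}
Let $S, S' \in \K_I$ and $T, T' \in \K_{II}$ be polyhedral. There is a matrix game with $\V_I = S$, $\W_{II} = S'$, $\V_{II} = T$ and $\W_I = T'$ if, and only if,
\begin{enumerate}[(a)]
\item $S' \subseteq S$ and $T' \subseteq T$,
\item the componentwise suprema of $S$ and $S'$ and the componentwise infima of $T$ and $T'$ are one and the same point $\bar z$,
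\item $\sigma^+_S(\alpha) = \sigma^-_T(\alpha)$ whenever $\alpha \in \Delta$ is both an outer facet normal of $S$ and an inner facet normal of $T$.
\end{enumerate}
\end{theorem}

{\sc Proof.} If a game has the weighted sum values $u$, then
\begin{equation}
\label{EqV}
\V_I = \cb{z \mid \forall \alpha \in \Delta \colon \alpha^T z \leq u(\alpha)}, \quad
\V_{II} = \cb{z \mid \forall \alpha \in \Delta \colon \alpha^T z \geq u(\alpha)}.
\end{equation}

{\em Necessity.} Condition (a) was recalled above. Let $e^k$ be the $k$-th unit vector. By \eqref{EqV}, $z_k \leq u(e^k)$ on $\V_I$. If $q$ is optimal for the weight $e^k$, the componentwise infimum of $V_{II}(q)$ lies in $\W_{II}$ and has $k$-th component $u(e^k)$. Together with the symmetric argument, this gives (b) with $\bar z_k = u(e^k)$.

Let $z$ be a relative interior point of a facet of $S$ with outer normal $\alpha \in \Delta$. Since $u$ is continuous and $\Delta$ is compact, some inequality in \eqref{EqV} is active at the boundary point $z$. It can only be the one for $\alpha$, so $\sigma^+_S(\alpha) = u(\alpha)$. The same argument applies to $T$, and (c) follows.

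{\em Sufficiency.} Choose a triangulation of $\Delta$ whose vertices include the normalized facet normals of $S$ and $T$ and the midpoints of the edges of $\Delta$. Then no simplex contains two unit vectors. Let $u$ be affine on each simplex, with the value $\sigma^+_S(\alpha)$ at the facet normals of $S$, the value $\sigma^-_T(\alpha)$ at those of $T$, and the value $\alpha^T \bar z$ at all other vertices. This is consistent by (c).

By (b), $\sigma^+_S(\alpha) \leq \alpha^T \bar z \leq \sigma^-_T(\alpha)$ and $u(e^k) = \bar z_k$. So $\sigma^+_S \leq u \leq \sigma^-_T$ holds at the vertices, and hence on $\Delta$ because $\sigma^+_S$ is convex and $\sigma^-_T$ is concave. Since equality holds at the respective facet normals, the right hand sides in \eqref{EqV} are $S$ and $T$.

For a maximal simplex $c$, choose $z_c$ with $u(\alpha) = \alpha^T z_c$ on $c$. Let $\alpha^T h_{c1}, \ldots, \alpha^T h_{cK}$ be the barycentric coordinates of $\alpha \in \Delta$ with respect to $c$. For $M > 0$, set
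\[
A_c = \co\cb{z_c, \, z_c - M h_{c1}, \ldots, z_c - M h_{cK}} - \R^K_+.
\]
Then $\sigma^+_{A_c}(\alpha) = \alpha^T z_c + M\pi_c(\alpha)$ with $\pi_c(\alpha) = \max\{0, -\alpha^T h_{c1}, \ldots, -\alpha^T h_{cK}\}$. The function $\pi_c$ vanishes on $c$, and on $\Delta$ it is at least a positive multiple of the distance to $c$. As $u$ is Lipschitz continuous, for large $M$ one has $\sigma^+_{A_c} \geq u$ on $\Delta$, with equality on $c$.

The $k$-th component of the componentwise supremum $\sup A_c$ equals $\bar z_k$ if $e^k \in c$, which happens for at most one $k$. All other components tend to infinity with $M$. For each $k$, the set $T'$ contains a point with $k$-th component $\bar z_k$. Hence $\sup A_c \in T'$ for large $M$.

Let $A_1, \ldots, A_m$ be the sets $A_c$ together with the sets $z - \R^K_+$ for the vertices $z$ of $T'$. By (a), these vertices satisfy $\alpha^T z \geq \sigma^-_T(\alpha) \geq u(\alpha)$. So $\min_i \sigma^+_{A_i} = u$ on $\Delta$. Construct $B_1, \ldots, B_n$ symmetrically from $u$ and $S'$, and apply Theorem \ref{ThmExact}. The resulting game has $\V_I = S$ and $\V_{II} = T$ by \eqref{EqV}. Since the componentwise supremum respects Minkowski combinations,
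\[
\W_I = \co\cb{\sup A_1, \ldots, \sup A_m} + \R^K_+ = T'.
\]
Likewise, $\W_{II} = S'$. \pend

The system $\A(G)$ of a matrix game need not be generated by finitely many sets. The last example shows that Theorem \ref{ThmExact} does not extend to all such systems. Its guarantees are linear relations between payoff components, like those enforced by the strategies of Press and Dyson \cite{PD} in repeated games.

\begin{example}
\label{ExRank}
Let $K=3$ and write $[x,y] = (x,y,-x-y)^T$. The game $G$ has four rows, indexed by $c,d \in \{0,1\}$, with the two entries $[0,c]$ and $[1,d]$. The game $G'$ has four columns, indexed in the same way, with the two entries $[c,0]$ and $[d,1]$. For the weight $\alpha$, both games have the value
\[
\max\cb{0, \alpha_1-\alpha_3} + \min\cb{0, \alpha_2-\alpha_3}.
\]
By Theorem \ref{ThmFactor} and scaling, $(\A(G), \B(G'))$ is approximately realizable in $[-4,4]^3$.

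Suppose that a matrix game $H$ satisfies $\A(H) \supseteq \A(G)$ and $\B(H) \supseteq \B(G')$. For $s,t \in [0,1]$, it then has strategies $p_s, q_t$ with
\[
V_I(p_s) \subseteq \co\cb{[0,0], [1,s]} - \R^3_+, \qquad V_{II}(q_t) \subseteq \co\cb{[1,0], [1-t,1]} + \R^3_+.
\]
The components sum to zero on both segments, so $v(p_s,q_t)$ lies on both of them. Writing it as $[x,y]$, one gets $y = sx$ and $x = 1-ty$, that is, $x = 1/(1+st)$. Since $H$ has finitely many columns, the functions $s \mapsto 1/(1+st)$, $0 < t \leq 1$, would span a space of finite dimension. This is impossible because their poles are distinct.
\end{example}

\section{Conclusions and perspectives}

For payoffs in a given compact convex set, weak duality and the inequality \eqref{M} describe all relations between the guarantee systems of the two players which are stable under limits. For the componentwise order without a bound on the payoffs, only the equality of the weighted sum values remains.

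The pairs which are realized exactly by matrix games have been determined here only for the componentwise order, finitely many polyhedral generators and unrestricted entries. Example \ref{ExRank} shows that an obstruction of a different, algebraic kind appears for $K=3$. We do not know whether, for $K=2$, two matrix games with the same weighted sum values can always be merged exactly. It also remains open how many pure strategies are needed for a given accuracy in Theorem \ref{ThmMain}.

\section*{Appendix}

The following standard facts are used above; see Schneider \cite{Schneider} for background. The first three are stated for player I. Their versions for player II follow from $\sigma^-_B = -\sigma^+_{-B}$.

\medskip\noindent (A1) A set $A = D - C_I \in \K_I$ is closed and convex. Its support function equals $\sigma^+_D$ on $C_I^+$ and $+\infty$ elsewhere. By separation, for $A, A' \in \K_I$ and $\varepsilon \geq 0$,
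\[
A \subseteq A' + \varepsilon\Ball \quad \Leftrightarrow \quad \forall \alpha \in C_I^+ \colon \; \sigma^+_A(\alpha) \leq \sigma^+_{A'}(\alpha) + \varepsilon|\alpha|.
\]
In particular, $\sigma^+_A(\alpha)$ depends continuously on $A$. It also respects Minkowski combinations with positive coefficients.

\medskip\noindent (A2) If $A \in \K_I(X)$ and $\alpha, \gamma \in C_I^+$, then
\[
\sigma^+_A(\alpha) = \max_{z \in A \cap X} \alpha^T z \qquad \text{and} \qquad \sigma^+_A(\alpha) \leq \sigma^+_A(\gamma) + \sigma^+_X(\alpha-\gamma).
\]
Thus $\sigma^+_A$ is Lipschitz continuous on $C_I^+$ with constant $\max_{z \in X}|z|$.

\medskip\noindent (A3) The family $\K_I(X)$ is convex, and it is compact by Blaschke's selection theorem. A nonempty subfamily $\mathcal{F}$ {\em generates} the family of all members of $\K_I$ which contain a member of the closed convex hull of $\mathcal{F}$. This family is closed because the hull is compact, so it is a guarantee system over $X$. Its function $U$ is given by $U(a) = \inf_{A \in \mathcal{F}} \sum_s \sigma^+_A(a_s)$.

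\medskip\noindent (A4) In the componentwise case, $A \in \K_I$ and $B \in \K_{II}$ meet if, and only if, $\sigma^+_A \geq \sigma^-_B$ on $\R^K_+$. Indeed, they meet exactly if $0 \in A - B$, and $A - B \in \K_I$ has the support function $\sigma^+_A - \sigma^-_B$ on $\R^K_+$.

\end{document}
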